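# Tempting Actions: The Number of Violations Needed to Learn under Almost Sure Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many violations an agent must commit to find an optimal policy of a finite Markov Decision Process with unknown almost sure constraints. Barrier learning pays up to one violation for every hazardous state-action pair. An agent that knows the dynamics and rewards might hope to pay only for the $k$ *tempting* pairs, the hazardous ones that are at least as good as the best feasible action. These pairs certify optimality, and $k$ violations suffice in acyclic problems. We show that in general the price is quadratic. With $S$ states and at least $k$ actions, the minimax number of violations is $k\min\{k,S\}$ up to logarithmic factors. It is $\Theta(k^2\log S)$ once $k$ exceeds an absolute constant and $S\ge k^{15}$. The lower bounds hold for randomized learners and every discount factor. The upper bound is attained by a learner that never errs and is not told $k$.

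**Keywords:** Reinforcement Learning, Almost Sure Constraints, Lower Bounds, Query Complexity

## 1. Introduction

An agent that learns its constraints from experience has to violate some of them. In a physical system each violation is a collision or a broken part, so their number can matter more than training time. A simulator does not remove the problem, because it may predict motion and reward accurately without knowing which transitions cause damage.

Castellano, Bazerque and Mallada (2020) model this uncertainty by an unknown set of feasible transitions and a binary damage signal. Their Assured Q-Learning discards a state-action pair the first time it causes damage. With $S$ states and $A$ actions, it therefore commits at most $SA$ violations. Later work bounds the samples needed to learn feasibility (Castellano et al., 2022, 2023). For step-wise cost constraints, Zuo et al. (2026) give an instance-dependent cost of identifying unsafe actions. These measures do not depend on the rewards, so they charge for hazards that an optimal agent has no reason to approach.

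It is natural to compare instead with the violations needed to *certify* an optimal policy. Such benchmarks appear in the theory of priced information (Charikar et al., 2002). In motion planning, Haghtalab et al. (2018) show that lazy search meets the certificate benchmark when an omniscient rule selects its queries. For Boolean functions, finding an unambiguous certificate can cost almost quadratically more than checking it (Göös et al., 2015; Ambainis et al., 2016). Pabbaraju (2026) removes the logarithmic loss for deterministic algorithms. These separations use specially built functions and charge for every query. They do not settle our question, in which safe trials are free and the Bellman equation dictates the certificate.

In this work we give the learner the exact dynamics and rewards and determine how far the violation count can fall. We identify a certificate made of $k$ *tempting* pairs (Section 2). We then prove two lower bounds (Section 3) and an upper bound (Section 4). For $A\ge k$ and $k$ above an absolute constant, they read as follows.

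| Number of states | Lower bound | Upper bound |
|---|---|---|
| $S\ge k^{15}$ | $\Omega(k^2\log S)$ | $O(k^2\log S)$ |
| $S\ge k$ | $\Omega(k^2/\log k)$ | $O(k^2\log(2S/k))$ |
| $C_0\log k\le S\le k$ | $\Omega(kS/\log k)$ | $O(kS\log(2k/S))$ |

In particular, there are problems with $S=A$ in which $S$ violations certify the optimum, yet every learner needs $\Omega(SA/\log S)$. On these problems a perfect simulator improves on the violation count of Assured Q-Learning by at most a logarithmic factor. To our knowledge, these are the first superlinear lower bounds in terms of the certificate for this problem.

Our constructions adapt the cheat sheets of Aaronson et al. (2016), as used by Ambainis et al. (2016). The new steps are to make a discounted MDP look up its own cheat sheet, and to force violations when safe trials cost nothing.

## 2. Tempting pairs and certificates

Consider an MDP with $S$ states, $A$ actions, kernel $p$, rewards $r(s,a)\in[-1,1]$ and discount $\gamma\in(0,1)$. The learner knows all of these. It does not know the set $\mathcal F$ of feasible triplets $(s,a,s')$. It may sample any pair $(s,a)$, and it suffers a *violation* when the resulting triplet lies outside $\mathcal F$.

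A pair is *hazardous* if it causes a violation with positive probability, and *safe* otherwise. Let $U$ be the set of hazardous pairs. To *test* a pair, sample it until a violation occurs or every possible successor has appeared. A test ends almost surely and decides membership in $U$. It costs one violation if the pair is hazardous and none otherwise.

For a set $C$ of pairs, let $\mathcal S_C$ be the set of states from which some policy avoids $C$ almost surely. Let $V_C$ be the best expected discounted return of such a policy, with $V_C=-\infty$ outside $\mathcal S_C$. For every pair, including those in $C$, define
$$Q_C(s,a)=r(s,a)+\gamma\sum_{s':\,p(s'|s,a)>0}p(s'|s,a)V_C(s').$$
On $\mathcal S_C$, the function $V_C$ is the optimal value of an ordinary discounted MDP. Its allowed pairs are those outside $C$ whose successors all lie in $\mathcal S_C$.

We identify a deterministic policy with the set of pairs it uses. The learner's output is *correct* if it is a policy with domain $\mathcal S_U$ that avoids $U$ and attains $V_U$ from every state of $\mathcal S_U$.

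**Definition 1 (Tempting pairs).** The set of tempting pairs is
$$T=\{(s,a)\in U:\ Q_U(s,a)\ge V_U(s)\}.$$
A pair is *strictly* tempting if the inequality is strict.

Fix an order on the actions. Let $\pi_C$ choose, at each $s\in\mathcal S_C$, the first action with $(s,a)\notin C$ and $Q_C(s,a)=V_C(s)$. We call the policies $\pi_C$ *candidates*. A candidate $\pi_C$ determines its value vector $V_C$. Order the candidates lexicographically by value vector. Among those with equal values, rank the lexicographically smaller action vector higher. Write $\preceq$ for this total order.

**Lemma 2 (Certificate).**

1. If $\pi_{C'}\cap C=\emptyset$, then $\pi_{C'}\preceq\pi_C$.
2. If $C\subseteq C'$ and $\pi_C\cap C'=\emptyset$, then $\pi_C=\pi_{C'}$.
3. If $T\subseteq C\subseteq U$, then $\pi_C=\pi_U$.

*Proof.* In (1), the policy $\pi_{C'}$ avoids $C$, so $V_{C'}\le V_C$ pointwise. If the two are equal, then $\pi_{C'}$ picks a maximizer of $Q_C$ outside $C$ at every state of its domain, while $\pi_C$ picks the first one. This proves (1). Applying (1) in both directions gives (2).

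For (3), note that every hazardous pair at a state outside $\mathcal S_U$ is tempting. Take a policy that avoids $T$, follow it until it enters $\mathcal S_U$, and then switch to $\pi_U$. The result avoids $U$, so $\mathcal S_T=\mathcal S_U$. Pairs in $U\setminus T$ have $Q_U<V_U$. Hence $V_U$ solves the Bellman equation of the MDP restricted by $T$, with the same maximizers. Thus $\pi_T=\pi_U$, and (2) gives $\pi_C=\pi_T$. ∎

Testing $T$ and $\pi_U$ therefore proves that $\pi_U$ is correct, at a cost of $|T|$ violations. Apart from ties this cost is unavoidable, and without cycles it is attainable.

**Proposition 3 (The benchmark).**

1. Suppose a learner is correct with probability at least $1-\delta$ for every $\mathcal F$. Then it suffers a violation at each strictly tempting pair with probability at least $1-2\delta$.
2. If the only cycles of the transition graph are loops at absorbing states, then $|T|$ violations suffice.

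*Proof.* (1) Making a strictly tempting pair $(s,a)$ safe raises the optimal value at $s$. The original and modified instances thus have no correct output in common. The two runs can be coupled to agree until the first violation at $(s,a)$, and their outputs differ with probability at least $1-2\delta$.

(2) Process the states in reverse topological order. At a non-absorbing state $s$, the values $Q_U(s,\cdot)$ are already known. Test the actions in decreasing order of $Q_U$ until one is safe. At an absorbing state, order them by reward. Every hazardous pair tested is tempting. ∎

**Remark 4 (Role of the simulator).** Exploration that ignores rewards obeys no bound in terms of $|T|$. Suppose each nonterminal state has one safe action leading to the goal with reward $1$, and $A-1$ damaging actions with reward $0$. Then $T=\emptyset$. Yet $\epsilon$-greedy Assured Q-Learning, started uniformly, eventually tries every damaging action. Knowing the rewards is what allows a learner to skip them.

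## 3. Lower bounds on violations

Consider the instances with $S$ states, $A$ actions, discount $\gamma$ and $|T|\le k$. Let $D^*(k,S,A,\gamma)$ be the least worst-case expected number of violations among learners that are correct with probability at least $2/3$ on each such instance. The learner may depend on $k$.

Both constructions follow the same conventions.

- There is an absorbing state $\bot$ with zero reward. Unassigned transition probability goes to $\bot$.
- Only actions declared *uncertain* can be hazardous, and a hazardous pair always causes a violation.
- We reach exactly $S$ states and $A$ actions by copying $\bot$ and actions that are not uncertain.
- Every state has an action that is not uncertain. So $V_U$ is finite and is the unique solution of the Bellman equation over the safe pairs.

Each construction hides an index $i$ that any correct output reveals. We will show, for a threshold $\tau$ and a random instance, that
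$$P(\text{the learner names } i \text{ with fewer than } \tau \text{ violations})\le 1/4. \tag{1}$$
A learner that is correct with probability $2/3$ then suffers at least $\tau$ violations with probability at least $5/12$. Hence $D^*\ge5\tau/12$.

Since the kernel is known, any interaction can be simulated by testing each pair at most once, with no extra violations. To prove (1), we may also fix the learner's random bits and halt it, without output, at its $\tau$-th violation.

### 3.1 Many states

**Theorem 5 (Tight quadratic lower bound).** There is an absolute constant $c>0$ such that, for $k\ge704$ and $S\ge k^{15}$,
$$D^*(k,S,A,\gamma)\ge c\,k^2\log S$$
in each of the following cases:

- (a) $A\ge k$ and $\gamma\in(0,1)$ is arbitrary;
- (b) $A\ge2$ and $\gamma\ge1-1/S$.

The MDP has many *column* states, and in one of them every uncertain action is hazardous. Each column owns a *sheet* of further states. The low value of the blocked column makes the hazards on its own sheet tempting. Those hazards in turn make one particular safe action optimal in every other column. The certificate is therefore small, but the learner does not know which sheet to read.

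Set
$$\ell=m=\lfloor k/2\rfloor,\qquad h=\lfloor(\log_2S)/15\rfloor,\qquad L=16^h,\qquad n=\lfloor h\ell/44\rfloor .$$
The hypotheses give $352\le\ell\le2^h$, $h\ge9$ and $n\ge8h$. We first record a standard list-recovery property of random codes.

**Lemma 6 (Pointers).** There are maps $g_j:[L]\to[\ell]$, for $j\in[L^2]$, with the following property. For every set $Y\subseteq[L^2]\times[\ell]$ with $|Y|\le n$, fewer than $4^h$ words $u\in[L]$ satisfy $|\{j:(j,g_j(u))\in Y\}|\ge h$.

*Proof.* Choose all $g_j(u)$ independently and uniformly. It suffices to treat $|Y|=n$. A given $u$ satisfies the inequality with probability at most
$$\binom nh\ell^{-h}\le(e/44)^h\le1/L,$$
independently over $u$. So $B=4^h$ or more words do so with probability at most $\binom LB L^{-B}\le1/B!<2^{-B}$. There are at most $(L^2\ell)^n\le2^{9hn}$ sets $Y$, and $9hn\le 9h^22^h/44<B$. A union bound finishes the proof. ∎

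*Proof of Theorem 5.*

**The MDP.** There are $d=mL^2$ columns $c_j$, split into $m$ groups of size $L^2$. In each group, assign the maps $g_j$ of Lemma 6 to the columns. The sheet of column $j$ consists of the states $e_{j,t,u}$ with $t\in[m]$ and $u\in[L]$. For fixed $(j,t)$, these $L$ states form a *row*. A column together with its sheet is a *block*. The number of states is $1+d+dmL\le2^{15h}\le S$.

Put $\eta=1/(2dL)$ and $\Delta=\gamma^2\eta/2$. The actions are as follows.

- At $e_{j,t,u}$, action *back* has reward $0$ and leads to $c_j$. The uncertain action *probe* has reward $-\gamma/2$ and leads to $\bot$.
- At $c_j$, action *quit* has reward $-1$ and leads to $\bot$.
- At $c_j$ in group $t$, there are uncertain actions $a\in[\ell]$. Action $a$ moves with probability $\eta$ to each state $e_{j',t,u}$ with $j'\in[d]$ and $g_j(u)\ne a$. Its reward is $\Delta\,|\{u:g_j(u)\ne a\}|$.

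**The hazards.** First draw a *null* instance, making all choices independently.

- For each group $t$, draw a uniform word $z_t\in[L]$.
- In each column $j$ of group $t$, the *pointer* action $g_j(z_t)$ is safe. Every other uncertain action is hazardous with probability $1/2$.
- In each row, exactly one uniformly chosen probe is hazardous.

To obtain the *real* instance, draw an independent uniform $i\in[d]$ and change block $i$ only. Make all $\ell$ uncertain actions at $c_i$ hazardous. In each row $(i,t)$, move the hazardous probe to position $z_t$.

**The certificate.** In the real instance, we claim that $V_U=0$ outside block $i$, and that
$$V_U(c_i)=-1,\qquad V_U(e_{i,t,u})=-\tfrac\gamma2\big(1+\mathbf 1\{u=z_t\}\big).$$
Substituting these values gives, for $c_j$ in group $t$,
$$Q_U(c_j,a)=-\Delta\,\mathbf 1\{a\ne g_j(z_t)\}. \tag{2}$$

For $j\ne i$, the pointer action at $c_j$ is safe and has value $0$, as does *back* on sheet $j$. All other actions in block $j$ have negative value, so none is tempting. At $c_i$ only *quit* is safe. On sheet $i$, *back* has value $-\gamma$, so *probe* is preferred wherever it is safe.

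This verifies the Bellman equation. The tempting pairs are the $\ell+m\le k$ hazards of block $i$, and all are strictly tempting. A correct policy quits at $c_i$ and nowhere else, so it reveals $i$.

**Reduction to the null instance.** Let $\tau=\lfloor mn/40\rfloor$. Run the learner on the null instance. Let $J$ be the set of blocks in which it makes a test, together with the block it names, if any. If $i\notin J$, the real run is identical and does not name $i$. Since $i$ is independent of $J$, the probability in (1) is at most $\mathbb E|J|/d$. We now bound $\mathbb E|J|$.

**Tests on sheets.** Given the past, the first test in any row is a violation with probability exactly $1/L$. So the expected number of rows tested is at most $L\tau$.

**Tests on columns.** Call a group *open* if its columns receive at least $n$ tests. Call it *cheap* if it is open and fewer than $n/4$ of those first $n$ tests are violations. We claim that each group $t$ is cheap with probability below $0.07$.

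Condition on everything except $z_t$ and the hazards in the columns of group $t$. The learner's first $n$ tests in these columns then follow a fixed decision tree, which may stop early. Let $P_u$ be the law of the answers given $z_t=u$. Let $P_{\rm fair}$ be their law when every answer is a fair coin. A path containing $q$ pointer actions of $u$ has $P_u$-probability at most $2^q$ times its $P_{\rm fair}$-probability.

Let $E_u$ be the event that these tests include at least $h$ pointer actions of $u$. Stopping at the $h$-th one gives $P_u(E_u)\le2^hP_{\rm fair}(E_u)$. By Lemma 6, $\sum_uP_{\rm fair}(E_u)\le4^h$. Outside $E_u$ the likelihood ratio is at most $2^h$, and Hoeffding's inequality gives $P_{\rm fair}(\text{cheap})\le e^{-n/8}$. Therefore
$$P(\text{cheap})\le\frac{2^h4^h}{L}+2^he^{-n/8}\le2^{-h}+(2/e)^h<0.07 .$$

At most $4\tau/n\le m/10$ groups are open without being cheap. The groups that are not open contain at most $mn$ tested columns in total. Thus
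$$\frac{\mathbb E|J|}{d}\le0.07+0.1+\frac{mn+L\tau+1}{mL^2}<\frac14 .$$
This proves (1) with $\tau=\Omega(k^2\log S)$, and hence case (a).

**Two actions.** Replace each $c_j$ by a directed cycle $c_{j,1},\dots,c_{j,\ell}$. At $c_{j,a}$, one action is the old uncertain action $a$. The other advances along the cycle with reward $-(1-\gamma)$. Action *back* now leads to $c_{j,1}$. There are still at most $2^{15h}$ states. The condition $\gamma\ge1-1/S$ gives $\epsilon:=\ell(1-\gamma)\le\eta/10$, and so $3\epsilon<\Delta$.

Cycle $i$ has value $-1$, so sheet $i$ keeps its old values. Let $x$ be the maximum of $|V_U|$ outside block $i$. Since $\eta dL=1/2$, equation (2) holds up to an error of $x/2$.

On a cycle $j\neq i$ the agent can walk to the pointer, so the values there lie in $[-\epsilon-x/2,\ x/2]$. On its sheet, $|V_U(e_{j,t,u})|\le|V_U(c_{j,1})|$. Hence $x\le\epsilon+x/2$, that is, $x\le2\epsilon$.

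Every hazardous pair outside block $i$ therefore has
$$Q_U\le\max\{-\Delta+\epsilon,\,-\gamma/2\}<-2\epsilon\le V_U .$$
So $|T|\le\ell+m$ as before. A correct policy circles forever on cycle $i$ and on no other cycle, so it reveals $i$. The distribution of hazards is unchanged, and (1) follows as in case (a). ∎

### 3.2 Few states

Theorem 5 spends many states on sheets. We next let all sheets share their states, and encode each one so that reading a small part reveals almost nothing.

We use the following known fact. There are constants $C_1,\delta>0$ such that, for every $N$, there is an $N\times n$ matrix $H$ over $\mathbb F_2$, with $N\le n\le C_1N$, satisfying two properties:

- $y^\top H$ has Hamming weight at least $\delta n$ for every $y\ne0$;
- the map $x\mapsto Hx$ is computed by at most $C_1N$ two-input XOR gates.

Here $H$ generates a good linear code with a linear-size encoding circuit (Spielman, 1996). The circuit for $Hx$ is the transposed encoder, as in Ishai et al. (2008). The simulation of circuits by MDPs goes back to Papadimitriou and Tsitsiklis (1987).

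**Theorem 7 (Lower bound for all sizes).** There are absolute constants $c,C_0>0$ such that, for $k\ge C_0$, $S\ge C_0\log k$, $A\ge k$ and every $\gamma\in(0,1)$,
$$D^*(k,S,A,\gamma)\ge c\,\frac{k\min\{k,S\}}{\log k}.$$

*Proof.* Let $\ell=2^\lambda$ be the largest power of two not exceeding $k/2$. Let $d=\lfloor c_1\min\{k,S\}/\lambda\rfloor$ for a small constant $c_1$. Take $H$ and $n$ as above with $N=d\lambda$, and put $w=\lfloor k/(4n)\rfloor$. Choosing $c_1$ small and then $C_0$ large ensures $w\ge1$ and $d\ge20$. In particular, $nw\ge k/8$.

View $Hx$ as $d$ words of $\lambda$ bits each. Carrying every bit together with its complement gives a circuit of $O(n)$ two-input AND and OR gates. Its inputs are the indicators $\mathbf 1\{x_t=b\}$ for $t\in[n]$ and $b\in\{0,1\}$. Its outputs are the bits of $Hx$ and their complements.

**The MDP.** Besides $\bot$, there are columns $c_1,\dots,c_d$ and one state for each input or gate $v$. Each such $v$ has a scale $\alpha_v>0$. Rewards are zero unless stated.

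- An input $(t,b)$ has scale $\alpha=\gamma/(2d)$. One action leads to $\bot$. For each $j\in[d]$ there are also $w$ uncertain actions *labelled* $j$. Each has reward $\alpha$ and moves with probability $1/d$ to each $c_{j'}$ with $j'\ne j$.
- A gate $v$ with inputs $v_1,v_2$ has scale $\alpha_v=\frac\gamma2\min\{\alpha_{v_1},\alpha_{v_2}\}$. Put $q_\nu=\alpha_v/(\gamma\alpha_{v_\nu})\le1/2$. At an OR gate, action $\nu\in\{1,2\}$ moves to $v_\nu$ with probability $q_\nu$. At an AND gate, one action leads to $\bot$. The other has reward $-\alpha_v$ and moves to $v_1,v_2$ with probabilities $q_1,q_2$.
- A column $c_j$ has *quit* as before, and uncertain actions $a\in\{0,1\}^\lambda$. Let $\alpha_0$ be the smallest scale. Action $a$ has reward $-\gamma\alpha_0$. For each $\nu\in[\lambda]$, it moves with probability $\alpha_0/(\lambda\alpha_v)$ to the output $v$ asserting that bit $\nu$ of word $j$ equals $a_\nu$.

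For small $c_1$, this uses at most $S$ states and at most $k$ actions per state.

**The hazards.** Partition the uncertain pairs into *lists*. The $\ell$ actions of each column form a list. List $(j,t)$ consists of the $2w$ actions labelled $j$ at the inputs $(t,0)$ and $(t,1)$.

Under the null law $P_0$, each list independently has exactly one safe pair, chosen uniformly. Let $z_j$ be the safe action in the list of $c_j$, and write $z=(z_1,\dots,z_d)$. Set $x_{j,t}=b$ if the safe pair of list $(j,t)$ is at input $(t,b)$, and write $x_j=(x_{j,t})_{t\in[n]}$.

The law $P_i$ is obtained by conditioning $P_0$ on $Hx_i=z$ and then making the whole list of $c_i$ hazardous. The real instance is drawn from $P_i$ with $i$ uniform.

**The certificate.** We claim that $V_U(c_j)=-\mathbf 1\{j=i\}$, and that $V_U(v)$ equals $\alpha_v$ times the Boolean value of $v$ on input $x_i$.

With these values, an input action labelled $j$ has value $\alpha$ if $j=i$ and $-\alpha$ otherwise. This gives the claim at the inputs. At a gate whose inputs have Boolean values $b_1,b_2$, the best action has value $\alpha_v\max\{b_1,b_2\}$ for OR and $\alpha_v\max\{0,b_1+b_2-1\}$ for AND.

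Finally, since $Hx_i=z$,
$$Q_U(c_j,a)=-\gamma\alpha_0\,\mathrm{dist}(a,z_j)/\lambda,$$
where $\mathrm{dist}$ is Hamming distance. So the Bellman equation holds at the columns too.

Only the actions at $c_i$ and those labelled $i$ can be tempting. Hence $|T|\le\ell+2wn\le k$. A correct policy quits exactly at $c_i$.

**Most indices remain unexamined.** Run the learner under $P_0$. Consider a list of even size $M$, and let $X$ count the violations in it. We claim that its safe pair is found with probability at most $4\,\mathbb EX/M$.

While that pair is unfound and fewer than $M/2$ tests of the list have failed, the next test has odds at most $2/M$ of finding it. Such tests therefore find it with total probability at most $2\,\mathbb EX/M$. Finding it later requires $X\ge M/2$, which has probability at most $2\,\mathbb EX/M$. The claim follows.

Put $\beta=16^{-1/\delta}$. Call list $(j,t)$ *spent* if its safe pair was found or it caused at least $\beta w$ violations. This has probability at most $3\,\mathbb EX/(\beta w)$. Call index $j$ *clean* if the safe pair in the list of $c_j$ was not found and at most $\delta n/2$ of the lists $(j,t)$ are spent.

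The expected number of indices that are not clean is at most
$$\frac{4\tau}{\ell}+\frac{6\tau}{\delta\beta nw}=O(\tau/k).$$
Choose $\tau=\lfloor c_2kd\rfloor$, with $c_2$ small enough that this is at most $d/10$.

**A clean index could be the hidden one.** Fix a complete transcript $\theta$ with $P_0(\theta)>0$ in which $i$ is clean. Given $\theta$, the lists are independent under $P_0$, and each unfound safe pair is uniform on the untested positions of its list. For an unspent list $(i,t)$, this gives
$$\big|\mathbb E_0[(-1)^{x_{i,t}}\mid\theta]\big|\le\frac{\beta w}{2w-\beta w}\le\beta .$$
For $y\ne0$, the support of $y^\top H$ contains at least $\delta n/2$ unspent positions. Fourier expansion then yields
$$\frac{P_0(Hx_i=z\mid\theta)}{2^{-N}}=\sum_{y\in\mathbb F_2^N}\mathbb E_0[(-1)^{y\cdot z}\mid\theta]\prod_{t:(y^\top H)_t=1}\mathbb E_0[(-1)^{x_{i,t}}\mid\theta]\ \ge\ 1-2^N\beta^{\delta n/2}\ \ge\ 1-2^{-n}.$$

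The unconditional probability of $Hx_i=z$ is $2^{-N}$. Moreover, $\theta$ contains no safe answer from the list of $c_i$, so making that list hazardous does not change the run. Bayes' rule gives $P_i(\theta)\ge(1-2^{-n})P_0(\theta)$.

Sum over the transcripts in which $i$ is clean and is not named, and average over $i$. The learner fails to name $i$ with probability at least
$$(1-2^{-n})\Big(1-\frac1{10}-\frac1d\Big)\ge\frac34 .$$
This is (1), with $\tau=\Omega(k\min\{k,S\}/\log k)$. ∎

**Remark 8 (Scope of the lower bounds).** In Theorems 5(a) and 7, the index $i$ is revealed by any feasible deterministic policy whose loss is less than $1$ at every state. These bounds therefore also hold for approximate optimality. All the bounds apply to episodic learners. They also apply to learners whose policy is only eventually correct almost surely, since the hard families are finite and such a learner can be stopped at a sufficiently late fixed time.

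## 4. Reward-aware barrier learning

We now show that the lower bounds cannot be substantially raised. Let $\Pi_\kappa=\{\pi_C:|C|\le\kappa\}$, and define
$$\Phi(\kappa)=\kappa\ln(1+S/\kappa)+S\ln(1+\kappa/S),\qquad\Phi(0)=0 .$$
The function $\Phi$ is increasing and concave. The sampling argument of Clarkson and Shor (1989) bounds the number of candidates independently of $A$.

**Lemma 9 (Few candidates).** $|\Pi_\kappa|\le e^{\Phi(\kappa)}$.

*Proof.* The case $\kappa=0$ is clear. Otherwise, let $R$ contain each pair independently with probability $q=\kappa/(S+\kappa)$. Fix $C$ with $|C|\le\kappa$. The sets $C$ and $\pi_C$ are disjoint, and $|\pi_C|\le S$. So with probability at least $q^\kappa(1-q)^S=e^{-\Phi(\kappa)}$, the set $R$ contains $C$ and misses $\pi_C$. In that case $\pi_R=\pi_C$ by Lemma 2(2). These events are disjoint for distinct candidates. ∎

The learner records tested pairs in two sets, $\mathrm{Bad}$ and $\mathrm{Good}$, and never tests a pair twice. A *witness* for $\pi\in\Pi_\kappa$ is a set $C$ with $|C|\le\kappa$, $\pi_C=\pi$ and $C\cap\mathrm{Good}=\emptyset$. A candidate is *live* if it has a witness and misses $\mathrm{Bad}$.

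Step 1 below tests a pair shared by many candidates. This idea appears in Yannakakis (1991), and in Knop et al. (2021) for decision trees that pay for only one of the two answers.

> **Algorithm 1: Reward-aware barrier learner**
>
> Initialize $\mathrm{Bad}=\mathrm{Good}=\emptyset$. For $\kappa=0,1,2,4,8,\dots$:
>
> 1. While at least two candidates are live, take a witness $C$ of the $\preceq$-lowest one. Test a pair of $C$ that lies in the most live candidates.
> 2. If one candidate $\pi_C$ is live, test every pair with $Q_C(s,a)\ge V_C(s)$. Abandon this step at its $(\kappa+1)$-th violation.
> 3. If $\pi_{\mathrm{Bad}}\subseteq\mathrm{Good}$, return $\pi_{\mathrm{Bad}}$.

**Theorem 10 (Upper bound).** On every instance, Algorithm 1 stops almost surely and returns $\pi_U$. Let $k=|T|$. If $k=0$, it suffers no violation. Otherwise the number of violations is at most
$$O\big(k\,\Phi(k)\big)=O\!\left(k\min\{k,S\}\log\frac{2\max\{k,S\}}{\min\{k,S\}}\right).$$

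*Proof.* We always have $\mathrm{Bad}\subseteq U$. If Step 3 returns, then $\pi_{\mathrm{Bad}}$ misses $U$, so it equals $\pi_U$ by Lemma 2(2).

Consider Step 1 with $M\ge2$ live candidates. By Lemma 2(1), each of the $M-1$ higher ones meets $C$. The chosen pair therefore lies in at least $(M-1)/\kappa$ live candidates. It is untested, because $C$ misses $\mathrm{Good}$ and live candidates miss $\mathrm{Bad}$. So the loop terminates.

Within a round the live set only shrinks, and each violation in Step 1 multiplies $M-1$ by at most $1-1/\kappa$. By Lemma 9, Step 1 causes at most $\kappa\Phi(\kappa)+1$ violations. Step 2 causes at most $\kappa+1$.

Now suppose $\kappa\ge k$. Then $\pi_U$ stays live with witness $T$, so it is the candidate used in Step 2. The hazardous pairs covered by that step are exactly those of $T$, so the step is completed. Afterwards $T\subseteq\mathrm{Bad}\subseteq U$ and $\pi_U\subseteq\mathrm{Good}$. By Lemma 2(3), Step 3 returns.

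If $k=0$, this happens in round $\kappa=0$, which has a single candidate and causes no violation. Otherwise the last round has $\kappa<2k$. Summing over the rounds and using $\Phi(2k)\le2\Phi(k)$ gives $O(k\Phi(k))$. The second form follows from $\ln(1+x)\le x$. ∎

**Remark 11 (Episodes and computation).** Algorithm 1 can be run in episodes if the starting distribution has full support and the learner may end an episode at any time. It then samples a pair by waiting for an episode that starts at the right state. The guarantee concerns violations only. Enumerating $\Pi_\kappa$ may take time exponential in $k$, and tests are long when some transitions are rare.

## 5. Conclusions

We determined how much a perfect simulator can reduce the violations needed to learn under almost sure constraints. The $k$ tempting pairs certify the optimal policy, and in acyclic problems they are all the learner pays for. With cycles the minimax cost grows to $k\min\{k,S\}$ up to logarithmic factors, and to $\Theta(k^2\log S)$ in the range of Theorem 5. Two questions remain open: the exact logarithmic factors when $S<k^{15}$, and whether a polynomial-time learner can attain the upper bound.
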